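# Simpler proofs for the minimum volume ball, and a correction to the $L_1$ maxbias at non-spherical normal models

Claude

*Autonomous unpublished manuscript*

Croux, Haesbroeck and Rousseeuw (2002) gave an exact algorithm for the Minimum Volume Ball (MVB), and formulas for the maxbias of the MVB and the $L_1$ estimator at normal models. We derive the exactness of the algorithm from one application of Pythagoras' theorem. For the maxbias of the MVB, a comparison of radii replaces the original case analysis. The published maxbias proofs take for granted that the worst contamination lies on the first principal axis. For the MVB we prove this in a separate, longer lemma, so the formula holds at every nondegenerate normal model. For the $L_1$ estimator it is false: the published formula is correct at spherical normal models, but too small at every other one when the contamination fraction is close to $1/2$. We prove a corrected formula.

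Keywords: $L_1$ estimation, maxbias curve, minimum volume ball, noncentral quadratic form, robustness

## 1. Introduction

For data $y_1,\dots,y_n\in\mathbb R^p$ and an integer $h\le n$, let $d(\mu)$ be the $h$th smallest of the distances $\|y_i-\mu\|$. The Minimum Volume Ball estimator (Rousseeuw 1984) is a minimizer of $d$, that is, the center of a smallest ball covering $h$ observations. Croux, Haesbroeck and Rousseeuw (2002), henceforth CHR, used it to adjust the location of the minimum volume ellipsoid. They compared it with the $L_1$ estimator, which minimizes $\sum_i\|y_i-\mu\|$.

Their paper has two theorems, and we treat both under the original numbering. Theorem 1 says that a search over subsets of at most $p+1$ points finds the MVB. Theorem 2 gives, at normal models, (a) the maxbias of $L_1$, (b) the maxbias of the MVB, and (c) the value of the lower bound of He and Simpson (1993). We prove Theorems 1, 2(b) and 2(c) at full strength. Theorem 2(a) is false as published, and we prove a corrected version.

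Section 2 deals with the algorithm and Section 3 with the maxbias curves. Section 4 compares our arguments with earlier ones, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. Exact computation of the MVB

Consider the index sets $J$ with $2\le|J|\le p+1$ for which the points $y_j$, $j\in J$, are affinely independent. Their affine span contains a unique point $\mu_J$ equidistant from all of them. The algorithm of CHR computes every $\mu_J$ and reports one with the lowest $d(\mu_J)$.

**Theorem 1.** *Suppose that no $h$ observations coincide. Then every local minimizer of $d$ is one of the $\mu_J$. In particular, the algorithm returns an exact MVB.*

The hypothesis is weaker than that of CHR, who exclude $h$ observations on a common hyperplane.

## 3. Maxbias curves at normal models

Let $p\ge2$ and $X\sim F=N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\lambda_1\ge\dots\ge\lambda_p>0$. By equivariance this covers all nondegenerate normal models. For $0<\varepsilon<1/2$, the maxbias of a functional $T$ is

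$$B(\varepsilon,T,F)=\sup_H\|T((1-\varepsilon)F+\varepsilon H)-T(F)\|,$$

where $H$ ranges over all distributions. At a distribution $G$, the $L_1$ functional minimizes $\int(\|x-t\|-\|x\|)\,dG(x)$ over $t$. The MVB functional is the center of a smallest closed ball of $G$-mass at least $1/2$, with ties broken arbitrarily. Both vanish at $F$.

We write $e_j$ for the unit vectors, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and

$$\alpha=\frac1{2(1-\varepsilon)},\qquad \beta=\frac{\varepsilon}{1-\varepsilon},\qquad P(t,r)=\Pr(\|X-t\|\le r),\qquad \psi(t)=\mathrm E\,\frac{t-X}{\|t-X\|}.$$

For $r>0$, the function $P$ is continuous and tends to $0$ as $\|t\|\to\infty$. It is strictly decreasing in each $|t_j|$, as one sees by conditioning on the other coordinates.

The map $\psi$ is the continuous gradient of the strictly convex function $\mathrm E\|X-t\|$, and $\|\psi(t)\|\to1$ as $\|t\|\to\infty$. By symmetry $\psi(re_j)=\psi_j(r)e_j$, where $\psi_j$ increases strictly from $0$ to $1$ on $[0,\infty)$. Define $b_j$ by $\psi_j(b_j)=\beta$.

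**Theorem 2.** (a) *The maxbias of the $L_1$ estimator is*

$$B(\varepsilon,L_1,F)=\max\{\|t\|:\ \|\psi(t)\|\le\beta\}.\tag{3.1}$$

*It equals $b_1$ if $\lambda_1=\lambda_p$, and also if $b_1^2\le2\lambda_p$. If $\lambda_1>\lambda_p$, however, then*

$$\liminf_{\varepsilon\uparrow1/2}\frac{B(\varepsilon,L_1,F)}{b_1}\ \ge\ \sqrt{\frac{\operatorname{tr}\Sigma-\lambda_p}{\operatorname{tr}\Sigma-\lambda_1}}\ >\ 1.\tag{3.2}$$

(b) *The maxbias of the MVB is the number $b>0$ determined by*

$$P(0,R)=\alpha,\qquad P(be_1,R)=1-\alpha.\tag{3.3}$$

(c) *The He–Simpson lower bound for the maxbias of translation equivariant functionals equals $\sqrt{\lambda_1}\,\Phi^{-1}(\alpha)$.*

*Parts* (a) *and* (b) *also hold when $H$ is restricted to point masses.*

Written as integrals, the equations (3.3) are (6.4) and (6.3) of CHR. Their equation (6.2) is $\psi_1(b)=\beta$, so they assert that the $L_1$ maxbias is always $b_1$. This is refuted by (3.2), whose middle term is $\sqrt{\lambda_1/\lambda_2}$ when $p=2$. Their Figure 1 concerns a spherical model and is unaffected.

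The worst direction of contamination therefore cannot be taken for granted. For the MVB it is settled by the following lemma, which is trivial at spherical models.

**Lemma 1.** *If $P(0,R)=\alpha$ and $P(t,R)\ge1-\alpha$, then $P(\|t\|e_1,R)\ge1-\alpha$.*

## 4. A comparison with earlier proofs

To prove Theorem 1, CHR first reduce it to the smallest ball around a fixed $h$-subset. They then use three perturbations, for zero, one and several boundary points. The classical treatment of that ball uses optimality conditions to place its center in the convex hull of the boundary points (see Elzinga and Hearn 1972). We work with $d$ itself, and need no reduction to subsets, case distinction, separation theorem or multipliers. We keep only the last perturbation of CHR, a move towards the affine span of the boundary points, which also drives the algorithm of Fischer, Gärtner and Kutz (2003). The simplification is that this move alone suffices.

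For Theorem 2(b), CHR compute the MVB under a point mass anywhere on the first axis, distinguish three types of solution, and maximize over the position. We never compute the contaminated MVB, since a bound on its radius is enough. Bounding the optimal scale is a familiar device in regression (Martin, Yohai and Zamar 1989, Berrendero and Zamar 2001). Univariate location was studied by Croux and Haesbroeck (2002).

Lemma 1 is our only long argument, and it proves a step that CHR assume. With it included, the proof of (b) is complete but not shorter than the published one. Comparing quadratic forms through added exponential variables and the mode of the resulting density is a method used by Bock *et al.* (1987) and Székely and Bakirov (2003). Our use of Ehrhard's inequality refines the median–mean argument of Kwapień (1994); see Fogarty (2026) for a related application. Hall, Kanter and Perlman (1980) solved an analogous direction problem for cubes at spherical models. We know of no earlier proof of Lemma 1 or of (3.2).

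Formula (3.1) rests on the usual subgradient condition for the $L_1$ median (Kemperman 1987). Part (c) is the argument of Huber (1964) and He and Simpson (1993), with the calculation of CHR condensed.

## 5. Conclusions

The MVB algorithm and the MVB maxbias formula of CHR hold as stated, the latter under arbitrary contamination. Their $L_1$ formula is always a lower bound, and it is exact for spherical models and for small $\varepsilon$. At a non-spherical model with $\varepsilon$ near $1/2$, the $L_1$ estimator can be moved further along the last principal axis than along the first.

## Appendix

**Proof of Theorem 1:** Let $\mu$ be a local minimizer of $d$. Let $Y_0$ be the set of observations at distance exactly $d(\mu)$ from $\mu$, and let $\nu$ be the orthogonal projection of $\mu$ on the affine span of $Y_0$. For $z$ on the segment $[\mu,\nu]$, Pythagoras' theorem gives

$$\|y-z\|^2=d(\mu)^2-\|\mu-\nu\|^2+\|z-\nu\|^2\qquad\text{for all }y\in Y_0 .$$

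For $z$ near $\mu$, each other observation stays strictly nearer or strictly farther than those in $Y_0$, so this common value is $d(z)^2$. Minimality forces $\mu=\nu$. Hence $\mu=\mu_J$, where $J$ indexes an affine basis chosen from $Y_0$, and $|J|\ge2$ because $d(\mu)>0$. A global minimizer exists since $d$ is continuous and tends to infinity, so the algorithm finds one. □

**Proof of Theorem 2, part (a):** Up to a constant, the contaminated objective is $(1-\varepsilon)\mathrm E\|X-t\|$ plus an $\varepsilon$-Lipschitz function of $t$. Its minimizer therefore satisfies $\|\psi(t)\|\le\beta$. Conversely, if $\|\psi(t)\|\le\beta$, strict convexity gives

$$(1-\varepsilon)\mathrm E\|X-s\|+\varepsilon\|s-t\|>(1-\varepsilon)\mathrm E\|X-t\|\qquad(s\ne t).$$

So $t$ is the minimizer when $H$ is the point mass at $t$. This proves (3.1). In particular the maxbias is at least every $b_j$, and it equals $b_1$ at spherical models.

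For (3.2), put $V_j=\sum_{i\ne j}X_i^2$. As $r\to\infty$,

$$r^2(1-\psi_j(r))=\mathrm E\Big[r^2\Big(1-\frac{r-X_j}{\sqrt{(r-X_j)^2+V_j}}\Big)\Big]\longrightarrow\frac{\operatorname{tr}\Sigma-\lambda_j}2 .$$

Indeed, the integrand tends to $V_j/2$ and is at most $2V_j$ on $\{|X_j|\le r/2\}$. The complement contributes at most $2r^2\Pr(|X_j|>r/2)\to0$. As $\varepsilon\uparrow1/2$ we have $b_1,b_p\to\infty$ with $\psi_1(b_1)=\psi_p(b_p)$. Hence $b_p^2/b_1^2\to(\operatorname{tr}\Sigma-\lambda_p)/(\operatorname{tr}\Sigma-\lambda_1)$, which gives (3.2).

Finally, suppose $b_1^2\le2\lambda_p$. Completing the square gives

$$L_t(u):=\mathrm E\,e^{-u\|X-t\|^2}=e^{-uA}\prod_j(1+2\lambda_ju)^{-1/2},\qquad A=\sum_j\frac{t_j^2}{1+2\lambda_ju}.\tag{A.1}$$

Applying $t\cdot\nabla_t$ to (A.1) and using $\|y\|^{-1}=\int_0^\infty e^{-u\|y\|^2}(\pi u)^{-1/2}du$, we get

$$t\cdot\psi(t)=\int_0^\infty Ae^{-uA}L_0(u)\,(\pi u)^{-1/2}\,du .$$

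On the sphere $\|t\|=b_1$ we have $uA\le1$, a range in which $Ae^{-uA}$ increases with $A$. Moreover, $A$ is smallest at $b_1e_1$. So $v\cdot\psi(b_1v)\ge\beta$ for every unit vector $v$. By strict convexity $\|\psi(t)\|>\beta$ whenever $\|t\|>b_1$, and the maxbias is $b_1$. □

**Proof of Theorem 2, part (b):** Whatever $H$ is, the ball with center $0$ and radius $R$ has contaminated mass at least $1/2$. An optimal ball, with center $t$ say, thus has radius at most $R$. Its $F$-mass is at least $(1/2-\varepsilon)/(1-\varepsilon)=1-\alpha$. Hence $P(t,R)\ge1-\alpha$, and $\|t\|\le b$ by Lemma 1.

Conversely, let $0<b'<b$, and choose $r<R$ with $P(b'e_1,r)\ge1-\alpha$. Let $H$ be the point mass at $z=(b'+r)e_1$. The ball with center $b'e_1$ and radius $r$ has contaminated mass at least $1/2$, so every optimal ball has radius at most $r$. Such a ball has $F$-mass at most $P(0,r)<\alpha$, so it must contain $z$. Its center then has norm at least $\|z\|-r=b'$. Now let $b'\uparrow b$. □

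**Proof of Theorem 2, part (c):** The bound is half the largest $\|s\|$ for which the variation distance between $F$ and $N(s,\Sigma)$ is at most $\beta$. Whitening and rotating turn this pair into a unit-variance shift of size $\delta=\|\Sigma^{-1/2}s\|$ in one coordinate, so the distance is $2\Phi(\delta/2)-1$. The condition is thus $\delta\le2\Phi^{-1}(\alpha)$. This ellipsoid has longest semi-axis $2\sqrt{\lambda_1}\,\Phi^{-1}(\alpha)$.

To see that this is a lower bound, take such an $s$. Then $1-\varepsilon$ times the maximum of the two densities has integral at most $1$, so it lies below the density of some distribution $G$. Both $G$ and its translate by $-s$ are $\varepsilon$-contaminations of $F$. Equivariance gives $\|s\|\le2B(\varepsilon,T,F)$. □

**Proof of Lemma 1:** We use three classical facts.

- If $k(y,v)$ is log-concave on $\mathbb R\times\mathbb R^p$, then $\int k(y,v)\,dv$ is log-concave in $y$ (Prékopa 1973).
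- For convex bodies $C,C'$ and $0<s<1$, we have $\Phi^{-1}(F(sC+(1-s)C'))\ge s\Phi^{-1}(F(C))+(1-s)\Phi^{-1}(F(C'))$ (Ehrhard 1983).
- The normal hazard rate $\gamma(z)=\varphi(z)/\Phi(-z)$ is convex on $[0,\infty)$ (Sampford 1953).

Put $c=\gamma(0)=\sqrt{2/\pi}$. Since $\gamma'(z)=\gamma(z)(\gamma(z)-z)$, the last fact gives $\gamma'\ge c^2$ on $[0,\infty)$.

*Step 1: reduction to an inequality at a mode.* We may assume $t\ne0$, and rescale so that $\theta_j:=2\lambda_j\le\theta_1=1$. Let $Q_t=\|X-t\|^2$ have distribution function $W_t$ and density $f$. Let $K_j$ denote convolution with the exponential density of mean $\theta_j$, so that

$$\theta_j(K_jk)'=k-K_jk.\tag{A.2}$$

By (A.1), $Q_t$ is distributed as $Q_0$ plus independent compound Poisson variables. The $j$th has a Poisson$(t_j^2/\theta_j)$ number of exponential jumps of mean $\theta_j$. Differentiating the Poisson weights gives

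$$\partial W_t/\partial(t_j^2)=(K_jW_t-W_t)/\theta_j=-K_jf.\tag{A.3}$$

Put $g=K_1f$, so that $g(0)=0$ and $f=g+g'$. The density $g$ is log-concave by Prékopa's theorem, because $\theta_j\le 1$ and

$$e^yg(y)=\text{const}\cdot\int \mathbf 1\{\|v-t\|^2\le y\}\exp\Big(\|v-t\|^2-\sum_j v_j^2/\theta_j\Big)dv .$$

Let $x>0$ be a mode of $g$. Both $g$ and $K_jg$ are nondecreasing up to $x$, so

$$K_jf=K_jg+(K_jg)'\ \ge\ K_jg+\theta_j(K_jg)'=g\qquad\text{on }(0,x].\tag{A.4}$$

We shall show that, for every $t\neq0$,

$$W_0(x)+W_t(x)>1.\tag{A.5}$$

This implies the lemma. Move $(t_1^2,\dots,t_p^2)$ along the segment to $(\|t\|^2,0,\dots,0)$. At any point of the path where $W_t(R^2)\le1-\alpha$, (A.5) gives $R^2<x$. There $W_t(R^2)$ has nonnegative derivative along the path, by (A.3) and (A.4). So it cannot fall below $1-\alpha$.

*Step 2: estimates at the mode.* Put $M=g(x)=f(x)$ and $S(v)=g(x-v)/M$ for $v\ge0$. This function is nonincreasing and log-concave with $S(0)=1$, so $S(v+v')\le S(v)S(v')$. Define

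$$m_j=\frac{K_jg(x)}M,\qquad \rho=\frac{m_1}{1-m_1},\qquad w=\sum_jt_j^2(1-m_j),\qquad\eta=\int_0^\infty S(v)\,dv .$$

Since $m_j=\int_0^\infty e^{-v}S(\theta_jv)\,dv$, we have $0<m_1\le m_j<1$ and $w>0$. Submultiplicativity gives $K_j^2g(x)\le Mm_j^2$. With double integrals taken over $(0,\infty)^2$, it also gives

$$\iint S(v+v')\,dv\,dv'\le\eta^2,\qquad \eta-m_1=\iint e^{-v}S(v+v')\,dv\,dv'\le m_1\eta .$$

Together with $W_t(y)=g(y)+\int_0^yg$, these yield

$$\eta\le\rho,\qquad W_t(x)=M(1+\eta),\qquad \mathrm E(x-Q_t)_+=\int_0^xW_t\le\eta\,W_t(x).\tag{A.6}$$

The Laplace transforms of $f$ and $g$ are $L_t(u)$ and $L_t(u)/(1+u)$. Differentiating them in $u$ and inverting gives

$$yf(y)=\sum_j(\lambda_jK_j+t_j^2K_j^2)f(y),\qquad yg(y)=K_1g(y)+\sum_j(\lambda_jK_j+t_j^2K_j^2)g(y).$$

By (A.4), the first identity at $y=x$ gives $x\ge\operatorname{tr}\Sigma+\sum_jt_j^2m_j$. Since $\mathrm EQ_t=\operatorname{tr}\Sigma+\|t\|^2$ and $m_j\ge\rho(1-m_j)$, it follows that

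$$\mathrm EQ_t-x\le w,\qquad D:=\mathrm EQ_0+\mathrm EQ_t-2x\le(1-\rho)w.\tag{A.7}$$

Next differentiate the second identity at $x$, using (A.2) and $g'(x)=0$:

$$m_1=\sum_j\Big[\frac{1-m_j}2+\frac{t_j^2}{\theta_j}\Big(m_j-\frac{K_j^2g(x)}M\Big)\Big]\ \ge\ \frac{1-m_1}2+m_1w .$$

Therefore

$$w\le1-\frac1{2\rho}<1.\tag{A.8}$$

*Step 3: proof of* (A.5). Suppose that (A.5) fails. Since $W_t\le W_0$, there is an $a\ge0$ with $W_t(x)=\Phi(-a)$ and $W_0(x)\le\Phi(a)$. Let $Z$ be standard normal and $q_t=W_t^{-1}\circ\Phi$, so that $q_t(Z)$ is distributed as $Q_t$. Ehrhard's inequality, applied to concentric balls, shows that $\Phi^{-1}\circ W_t$ is concave. So $q_t$ is convex, and likewise $q_0$. Taking the tangent at $-a$ and using (A.6), write

$$q_t(z)=x+\sigma(z+a)+\Delta(z),\qquad\Delta\ge0,\qquad\sigma=\varphi(a)/M=(1+\eta)\gamma(a).$$

Taking expectations gives $a\gamma(a)\le\mathrm EQ_t-x<1$. Since $c\gamma(c)\ge c^2(1+c^2)>1$, we get $\kappa:=a/c<1$.

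Let $\xi=\operatorname{sign}Z$. As $\mathrm E|Z|=c$, the weights $1\pm\kappa\xi$ define probability measures under which $Z$ has mean $\pm a$. Jensen's inequality and the tangent decomposition give, respectively,

$$\mathrm E[(1+\kappa\xi)q_0(Z)]\ge q_0(a)\ge x,\qquad \mathrm E[(1-\kappa\xi)q_t(Z)]\ge x+(1+\kappa)\,\mathrm E[\Delta(Z);Z\le-a].$$

Now $\mathrm E[\xi q_t(Z)]=\min_y\mathrm E|Q_t-y|$ is the mean absolute deviation about the median. Adding an independent variable cannot decrease it, so $\mathrm E[\xi q_t(Z)]\ge\mathrm E[\xi q_0(Z)]$. Summing the two inequalities therefore yields

$$D\ge(1+\kappa)\,\mathrm E[\Delta(Z);Z\le-a]\ge0.\tag{A.9}$$

By (A.7) this forces $\rho\le1$. Hence $\eta\le1$, and (A.7) and (A.8) give

$$D\le(1-\rho)\Big(1-\frac1{2\rho}\Big)\le\frac32-\sqrt2<0.09 .$$

On the other hand, $\mathrm E(-a-Z)_+=\Phi(-a)(\gamma(a)-a)$, so by (A.6)

$$\begin{aligned}\mathrm E[\Delta(Z);Z\le-a]&=\sigma\,\mathrm E(-a-Z)_+-\mathrm E(x-Q_t)_+\\&\ge\Phi(-a)\big[(1+\eta)\gamma'(a)-\eta\big]\ \ge\ \Phi(-a)\Big(\frac4\pi-1\Big).\end{aligned}$$

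Also $(1+\kappa)\Phi(-a)\ge(1+\kappa)(1/2-\kappa/\pi)\ge1-2/\pi$ for $0\le\kappa\le1$. Thus (A.9) gives $D\ge(1-2/\pi)(4/\pi-1)>0.09$, a contradiction. □
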